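# Decentralized Langevin Dynamics Attains the Algorithmic Threshold of Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

The highest energy that efficient algorithms are known to reach in a spherical spin glass with mixture $\xi$ is $\mathrm{ALG}=\int_0^1\sqrt{\xi''(q)}\,dq$. It is attained by purpose-built methods that travel through the interior of the sphere. Thermal dynamics on the sphere has been proved to attain it only for pure models. We prove that $m$ Langevin particles, attracted to their average with slowly increasing strength, reach $\mathrm{ALG}-\varepsilon$ for every finite mixture without external field. The initial state is arbitrary, and both $m$ and the running time are polynomial in $1/\varepsilon$ and independent of the dimension. The proof builds on the observation of Zhu et al. (2023) that the average of disagreeing workers follows a Gaussian-smoothed objective. It also gives a global guarantee on arbitrary smooth landscapes, and an exponential separation from single-particle annealing under every temperature schedule.

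## 1 Introduction

Spherical spin glasses are the standard model of a rough high-dimensional landscape. Hessian ascent (Subag, 2021) and incremental message passing (El Alaoui et al., 2021) reach the energy $\mathrm{ALG}$, and no algorithm that is Lipschitz in the disorder, with a dimension-free constant, exceeds it (Huang & Sellke, 2023; 2025). Both optimal methods start at the origin and build a solution from orthogonal increments. Physical annealing instead stays on the sphere and uses only gradients and thermal noise. Much less is known about it:

- Langevin dynamics reaches $\mathrm{ALG}$ in *pure* models (Sellke, 2024). For *mixed* models, numerical studies indicate that gradient descent can stop short of it (Folena & Zamponi, 2023).
- Annealing several *coupled replicas* often works much better than annealing one (Baldassi et al., 2016; Angelini & Ricci-Tersenghi, 2023). The evidence in glassy models consists of simulations and nonrigorous calculations.

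The **gap** is that no thermal dynamics, replicated or not, is known to reach $\mathrm{ALG}$ for general mixtures. Our **goal** is to decide whether one does.

The tool comes from decentralized learning. Zhu et al. (2023) showed that the average model of decentralized SGD approximately follows average-direction sharpness-aware minimization (SAM): it optimizes the objective smoothed at the scale of the workers' disagreement. For workers on a sphere this has a further consequence. Their average lies *inside* the sphere, and the coupling strength sets its radius. We use this to show:

> *Slowly tightening the consensus among hot Langevin particles attains the algorithmic threshold.*

Our contributions are as follows.

- We prove that the average follows the SAM objective on a growing sphere, uniformly in the dimension, even when the disagreement is of order one (Theorem 1).
- We derive a global guarantee for **arbitrary smooth non-convex objectives** (Theorem 2). For spin glasses it equals $\mathrm{ALG}$ (Theorem 3).
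- We give an objective that coupled particles nearly maximize in dimension-free time, while one particle fails for exponentially long under **every temperature schedule** (Theorem 4).

The value $\mathrm{ALG}$ is not new. What is new is that a reversible gradient diffusion with one annealed parameter attains it. We treat all-to-all coupling in continuous time, and we do not decide whether a single annealed particle reaches $\mathrm{ALG}$.

## 2 Related work

**Dynamics of spin glasses.** The closest result is that of Sellke (2024), who proves that low-temperature Langevin dynamics climbs until it meets approximate local maxima. In a pure model, the radial derivative is proportional to the energy, so all such points have energy at least about $\mathrm{ALG}$. This proportionality fails in mixed models, where marginal states occupy a range of energies (Folena et al., 2020). We adapt Sellke's linearization near saddles. We also use Subag's (2021) insight that the upper edge of the Hessian spectrum, controlled uniformly over the ball, sets the gain per unit of squared radius.

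**Coupled replicas.** Attraction to a common center appears in elastic averaging (Zhang et al., 2015), and Baldassi et al. (2016) increase the attraction gradually. Biroli et al. (2020) propose moving the center of mass of replicas through the ball. They resample the replicas at every step and analyze the method heuristically for tensor PCA. Centers of nearly orthogonal replicas also underlie the static theory of Subag (2024).

**Averaging as smoothing.** The equivalence of Zhu et al. (2023) is a one-step expansion with an error cubic in the disagreement. Wang & Johansson (2026) control the disagreement to preserve its regularizing effect. Luçon & Poquet (2020) derive a Gaussian-averaged drift for mean-field diffusions in fixed dimension. Wei et al. (2026) show that time-averaged Langevin iterates emulate smoothing when recovering a planted direction.

## 3 Preliminaries

**Basic notations.** We maximize $f$ over the unit sphere of $\mathbb R^d$. The projection onto $x^\perp$ is $P_x$, and $\operatorname{avg}_j$ is the average over $m$ workers. For $K\ge1$, a function $f\in C^3(\mathbb R^d)$ is *$K$-regular* if its first three derivatives have operator norm at most $K$ everywhere. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, all other parameters being fixed.

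**Spherical spin glasses.** Let $G^{(p)}$ be independent order-$p$ tensors with i.i.d. standard Gaussian entries, and put
$$H(x)=d^{-1/2}\sum_{p=2}^{p_{\max}}\gamma_p\langle G^{(p)},x^{\otimes p}\rangle,\qquad \xi(q)=\sum_{p=2}^{p_{\max}}\gamma_p^2q^p .$$
On the unit sphere, $H$ is the usual energy per spin. The model is pure if exactly one $\gamma_p$ is nonzero.

**Centralized Langevin dynamics (C-LD).** One particle with inverse temperature $b(t)\ge0$ follows
$$dw=b(t)P_w\nabla f(w)\,dt-(1-1/d)\,w\,dt+\sqrt{2/d}\,P_w\,dB .$$

**Decentralized Langevin dynamics (D-LD).** With $\bar w=\operatorname{avg}_jw_j$ and independent Brownian motions $B_j$,
$$dw_j=P_{w_j}\big[\beta\nabla f(w_j)+J(t)(\bar w-w_j)\big]dt-(1-1/d)\,w_j\,dt+\sqrt{2/d}\,P_{w_j}dB_j. \tag{1}$$
Each worker stays on the unit sphere. For fixed $J$, the dynamics is reversible for the density proportional to
$$\exp\Big(d\sum_j\big[\beta f(w_j)-\tfrac J2\|w_j-\bar w\|^2\big]\Big).$$

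**Schedule.** Fix $\delta\in(0,1/10]$ and set
$$\beta=m^{-2/3},\qquad T=\frac1{m\beta}=m^{-1/3},\qquad q(t)=\delta+\frac{\max(t,0)}{\delta m},\qquad J(t)=\frac1{1-q(t)} .$$
We run (1) from time $-\sqrt m$ to $t_1=(1-2\delta)\delta m$, when $q=1-\delta$. The initial state may depend on $f$, but not on the Brownian motions.

**Average-direction SAM objective.** With $G\sim\mathcal N(0,I_d)$, define
$$u(q,y)=\mathbb E\,f\big(y+\sqrt{(1-q)/d}\;G\big).$$
Let $\lambda_\delta(q,y)$ be the $\lceil\delta d\rceil$-th largest eigenvalue of $\nabla^2u(q,y)$, and let $\bar\lambda(q,y)$ be its mean eigenvalue. Put $\Gamma=\lambda_\delta-\bar\lambda$.

## 4 Theoretical results

Throughout, $m\ge C_0\delta^{-C_0}$ for a sufficiently large $C_0$. The constants $C_0$ and $C$ depend only on $K$, or on $\xi$ in Theorem 3.

### 4.1 The average follows SAM on a growing sphere

Define the normalized average $y=\sqrt q\,\bar w/\|\bar w\|$ and the slow time $s=\beta t$.

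**Theorem 1 (D-LD as SAM).** *Let $f$ be $K$-regular. W.h.p., throughout $0\le t\le t_1$, every worker satisfies $\|w_j-y\|^2\le2(1-q)$, and*
$$dy=\big(P_y\nabla u(q,y)+e\big)\,ds+dX,\qquad \|e\|\le C\delta^{-C}T .$$
*Here $X$ is a continuous martingale with covariance rate $(T/d)\Sigma$, where $I-\Pi_w\preceq\Sigma\preceq3I$ and $\Pi_w$ projects onto the span of the $m$ workers.*

Write $y_q$ for the value of $y$ when the schedule reaches $q$.

**Theorem 2 (Global guarantee).** *Let $f$ be $K$-regular. W.h.p., for all $q\in[\delta,1-\delta]$,*
$$u(q,y_q)\ \ge\ u(0,0)+\frac12\int_\delta^q\Gamma(r,y_r)\,dr-C\sqrt\delta .$$
*Moreover, $\min_jf(w_j(t_1))\ge u(1-\delta,y_{1-\delta})-C\sqrt\delta$.*

Both probabilities tend to one uniformly over $f$ and the initial state. The proofs are in Appendices A.3 and A.4.

**Two temperatures.** Each worker is hot, since $\beta$ is small, so the disagreement stays nearly Gaussian however rough $f$ is. The average is cold, since its temperature is $T$. The drift error, of order $T$, is much smaller than the thermal scale $\sqrt T$ and cannot hold the average at a saddle.

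### 4.2 Proof sketch and idea

**(1) Derive the motion of the average.** As in Zhu et al. (2023), the linear attraction cancels on averaging, leaving the mean of the gradients at the displaced workers. The displacements are too large for a Taylor expansion. We show that they are close to independent Ornstein–Uhlenbeck processes, and Gaussian concentration then identifies the mean gradient with $\nabla u$ uniformly over the ball.

**(2) Compute the gain from growing the sphere.** Let $\mu=\langle\nabla u,y\rangle/q$ be the Lagrange multiplier. Increasing $q$ changes $u$ at rate $\mu/2$ through the radius, and at rate $-\bar\lambda/2$ through the reduced smoothing.

**(3) Bound the multiplier by stability.** If $\mu<\lambda_\delta-\delta$, a positive fraction of the tangent directions is unstable, and thermal noise soon creates a large gradient. Since $u$ is bounded, this happens rarely. Hence $\mu$ is at least about $\lambda_\delta$ at most times.

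> ***High-level intuition:** the average settles near a local maximum on its current sphere. Stability there forces a large outward slope, and tightening the consensus moves the average up that slope.*

### 4.3 Attaining the algorithmic threshold

**Theorem 3.** *For every $\xi$ as above, D-LD with objective $H$ satisfies, w.h.p. and from any initial state,*
$$\min_jH(w_j(t_1))\ \ge\ \int_0^1\sqrt{\xi''(q)}\,dq-C\sqrt\delta .$$

Accuracy $\varepsilon$ therefore takes $m=\mathrm{poly}(1/\varepsilon)$ workers and total time at most $m$. Given $m$ and $\delta$, the schedule does not depend on $\xi$. The proof is in Appendix A.5.

### 4.4 Benefit of decentralization: coupling versus cooling

**Theorem 4.** *There are absolute constants $K,c>0$ and, for each $d$ divisible by $8000$, a $K$-regular $f$ with maximum $2$ on the sphere, such that w.h.p.:*

1. *C-LD from a uniform point, with any adapted and locally bounded schedule $b(t)\ge0$, has $f(w(t))\le1$ for all $t\le e^{cd}$.*
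2. *For $\delta\le c$, D-LD ends with $\min_jf(w_j(t_1))\ge2-C\sqrt\delta$.*

The proof is in Appendix A.6.

## 5 Discussion and Broader Impact

**Question 1: Are replicas necessary in a spin glass?** We do not know. The objective in Theorem 4 is constructed for the purpose. Proving the same separation in a mixed spin glass would require an upper bound on aging dynamics that holds for all schedules.

**Future work 1: Sparse topologies.** On a sparse graph, neighboring displacements are correlated, so Propositions 6 and 7 need replacements.

**Future work 2: External fields and Ising spins.** Theorem 2 allows an external field, but the optimal multiplier then lies above the spectral edge at small radii, so an additional estimate is needed. The hypercube has no single radial multiplier.

## 6 Conclusion

The average of disagreeing Langevin particles optimizes a smoothed objective inside the sphere. Annealing their coupling turns local stability into a global guarantee, which for spherical spin glasses equals the algorithmic threshold.

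## References

- Anderson, G., Guionnet, A., Zeitouni, O. *An Introduction to Random Matrices.* Cambridge, 2010.
- Angelini, M. C., Ricci-Tersenghi, F. Limits and performances of algorithms based on simulated annealing in solving sparse hard inference problems. *Phys. Rev. X*, 2023.
- Baldassi, C., et al. Unreasonable effectiveness of learning neural networks. *PNAS*, 2016.
- Biroli, G., Cammarota, C., Ricci-Tersenghi, F. How to iron out rough landscapes and get optimal performances. *J. Phys. A*, 2020.
- El Alaoui, A., Montanari, A., Sellke, M. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.
- Folena, G., Franz, S., Ricci-Tersenghi, F. Rethinking mean-field glassy dynamics and its relation with the energy landscape. *Phys. Rev. X*, 2020.
- Folena, G., Zamponi, F. On weak ergodicity breaking in mean-field spin glasses. *SciPost Phys.*, 2023.
- Huang, B., Sellke, M. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172, 2023.
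- Huang, B., Sellke, M. Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.*, 2025.
- Luçon, E., Poquet, C. Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction. *Comm. Math. Phys.*, 2020.
- Sellke, M. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.*, 2024.
- Subag, E. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- Subag, E. Free energy landscapes in spherical spin glasses. *Duke Math. J.*, 2024.
- Wang, Z., Johansson, M. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899, 2026.
- Wei, S., Damian, A., Lee, J. D. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028, 2026.
- Zhang, S., Choromanska, A., LeCun, Y. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.
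- Zhu, T., He, F., Chen, K., Song, M., Tao, D. Decentralized SGD and average-direction SAM are asymptotically equivalent. *ICML*, 2023.

## A Proof

### A.1 Conventions

We write $A\lesssim B$ for $A\le C\delta^{-C}B$, and $O_*(B)$ for a quantity of norm $\lesssim B$. Note that $\beta=T^2$, $1/m=T^3$ and $1\le J\le1/\delta$. The constant $C_0$ is chosen last, so any term $O_*(\sqrt T)$ is smaller than each of the finitely many thresholds of the form $\delta^{C}/C$ used below. We write $\operatorname{rms}(x_j)=(\operatorname{avg}_j\|x_j\|^2)^{1/2}$.

All estimates hold w.h.p. Once an estimate is proved, we stop all processes at its first failure. A process is *negligible* if its supremum norm tends to zero in probability. If $dZ=b\,dt+dN$ with $N$ negligible, we write $\dot Z=b$. Comparison arguments are then applied to $Z-N$, which changes their conclusions by $o(1)$.

The function $u(q,\cdot)$ is $K$-regular. The heat equation and the definition of $u$ give, for $k=0,1,2$,
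$$\partial_qu=-\bar\lambda/2,\qquad \|\nabla^ku(q,y)-\nabla^ku(q',y)\|\le K\big|\sqrt{1-q}-\sqrt{1-q'}\big|. \tag{2}$$

**Lemma 5.** *Let $Y$ be a continuous martingale in $\mathbb R^d$ on a bounded time interval, with bounded $\|Y(0)\|$ and covariance rate $\preceq O(1/d)I$. Then $\int\langle v,dY\rangle$ is negligible for every predictable $v$ with bounded $\mathbb E\|v\|^2$. The process $\|Y\|^2-\|Y(0)\|^2-\operatorname{Tr}\langle Y\rangle$ is also negligible.*

*Proof.* The integral has expected quadratic variation $O(1/d)$, so Doob's inequality applies. For the second claim, use Itô's formula and take $v=2Y$. ∎

### A.2 Propositions on the disagreement

Put
$$z_j=w_j-\bar w,\qquad Q=\|\bar w\|^2,\qquad \rho_j=\langle z_j,\bar w\rangle,\qquad V=\operatorname{avg}_j\rho_j^2 .$$

**Proposition 6.** *On $[-\sqrt m/3,\,t_1]$ we have $|Q-q|+\sqrt V\lesssim\beta$.*

*Proof.* Let $R_{jl}=\langle w_j,w_l\rangle$, $r_j=\langle w_j,\bar w\rangle=Q+\rho_j$ and $a_j=P_{w_j}\nabla f(w_j)$. By Itô's formula and Lemma 5,
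$$\dot R_{jl}=J(r_j+r_l)(1-R_{jl})-2R_{jl}+2\cdot\mathbf 1_{j=l}+\beta\langle a_j,w_l\rangle+\beta\langle a_l,w_j\rangle .$$
Averaging over $j,l$ and using $J(1-q)=1$ gives
$$\dot Q=2JQ(q-Q)-2JV+2/m+2\beta\langle\operatorname{avg}_ja_j,\bar w\rangle. \tag{3}$$
The last term has absolute value at most $2K\beta\sqrt Q$.

Since $\operatorname{avg}_j\rho_j=0$, we have $\dot V/2=\operatorname{avg}_{j,l}\rho_j\dot R_{jl}$. Also,
$$\operatorname{avg}_{j,l}\rho_jr_jR_{jl}=\operatorname{avg}_j\rho_j^2(Q+r_j),\qquad \operatorname{avg}_{j,l}\rho_jr_lR_{jl}=QV+\|\operatorname{avg}_j\rho_jw_j\|^2 .$$
Using $-r_j\le\sqrt Q\le(1+Q)/2$, we obtain
$$\dot V/2\le J\operatorname{avg}_j\rho_j^2(1-2Q-r_j)-2V+2K\beta\sqrt V\le\big[\tfrac32J(1-Q)-2\big]V+2K\beta\sqrt V .$$
Consequently,
$$\dot V\le-V/5+20K^2\beta^2\qquad\text{whenever }J(1-Q)\le6/5. \tag{4}$$

For $t\le0$ we have $J\le10/9$, so (4) applies. As $V\le1$ initially, $V\le C\beta^2$ on $[-2\sqrt m/3,0]$.

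On that interval, if $Q\le\delta/2$, then (3) gives
$$\dot Q\ge\delta Q-2K\beta\sqrt Q-C\beta^2+2/m\ge\delta Q/2+1/m,$$
because $\beta^2=T/m$. Thus $Q$ exceeds $\delta/3$ within time $O(\delta^{-1}\log m)$ and stays above it.

Whenever $Q\ge\delta/3$ and $V\le C\beta^2$, equation (3) and $\dot q\le1/(\delta m)$ give
$$\tfrac{d}{dt}(Q-q)=-2JQ\,(Q-q)+O_*(\beta),\qquad 2JQ\ge\delta/2. \tag{5}$$
Hence $|Q-q|\lesssim\beta$ by time $-\sqrt m/3$. This bound implies $Q\ge\delta/2$ and $J(1-Q)\le11/10$, which are strictly stronger than the conditions on $Q$ in (4) and (5). By continuity, both bounds persist until $t_1$. ∎

Define $\nu_j=J(r_j-q)+\beta\langle\nabla f(w_j),w_j\rangle-1/d$. Then (1) is exactly
$$dw_j=\big[\beta\nabla f(w_j)-Jz_j-\nu_jw_j\big]dt+\sqrt{2/d}\,P_{w_j}dB_j, \tag{6}$$
and Proposition 6 gives $\operatorname{rms}(\nu_j)\lesssim\beta$. Let $\zeta_j$ solve
$$d\zeta_j=-J\zeta_j\,dt+\sqrt{2/d}\,dB_j,\qquad \zeta_j(-\sqrt m)=0 .$$

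**Proposition 7.** *On $[0,t_1]$:*

1. *$\|\operatorname{avg}_jc_j\zeta_j\|\le\sqrt{2/m}\,\operatorname{rms}(c_j)$ for all real $c_1,\dots,c_m$;*
2. *$\operatorname{rms}(z_j-\zeta_j)\lesssim m^{-1/2}$;*
3. *$\sup_{\|x\|\le1}\|\operatorname{avg}_j\nabla f(x+\zeta_j)-\nabla u(q,x)\|\lesssim T$.*

*Proof.* The vectors $\zeta_j(t)$ are independent with law $\mathcal N(0,v(t)I/d)$, where $\dot v=2-2Jv$. Thus $v\le1$, and $|v-(1-q)|\lesssim1/m$ for $t\ge0$. By Itô's formula and Lemma 5, $\langle\zeta_j,\zeta_l\rangle-v\mathbf 1_{j=l}$ is negligible. This proves part 1.

Let $D_j=z_j-\zeta_j+\operatorname{avg}_l\zeta_l$. The martingale $\sqrt{2/d}\int(I-P_{w_j})\,dB_j$ has expected squared norm $O(1/d)$, so it is negligible. By (6), from time $-\sqrt m/3$ onward,
$$\dot D_j=-JD_j+b_j,\qquad \operatorname{rms}(b_j)\lesssim\beta .$$
Hence $\operatorname{rms}(D_j)\lesssim\beta$ for $t\ge0$. Part 1 bounds $\operatorname{avg}_l\zeta_l$, and part 2 follows.

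For part 3, fix $t$, $x$ and a unit vector $\theta$. The quantity $\langle\theta,\operatorname{avg}_j\nabla f(x+\zeta_j)\rangle$ is a $K/\sqrt m$-Lipschitz function of independent Gaussian coordinates of variance at most $1/d$. By Gaussian concentration, it differs from its mean by more than $T$ with probability at most
$$2\exp\big(-d\,m^{1/3}/(2K^2)\big).$$
The mean is $\langle\theta,\nabla u(q,x)\rangle+O_*(1/m)$.

Take a union bound over a $T$-net of the ball, a $1/2$-net of unit vectors, and a time grid of mesh $T^2$. The two nets give at most $(15m^{1/3})^d$ pairs, and the size of the grid does not depend on $d$, so the failure probability tends to zero. Within a grid cell, each $\zeta_j$ moves by $O_*(T)$, by Lemma 5. Lipschitz continuity and (2) extend the bound to all $x$ and $t$. ∎

### A.3 Proof of Theorem 1

Proposition 6 gives $\|y-\bar w\|\lesssim\beta$ and $|\rho_j|\le\sqrt{mV}\lesssim\sqrt T$. Since $\|z_j\|^2=1-Q-2\rho_j$ and $1-q\ge\delta$, we get $\|w_j-y\|^2\le2(1-q)$.

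Averaging (6) cancels the terms $Jz_j$. The drift of $\bar w$ is therefore
$$\beta\operatorname{avg}_j\nabla f(w_j)-(\operatorname{avg}_j\nu_j)\,\bar w-\operatorname{avg}_j\nu_jz_j .$$
By parts 2 and 3 of Proposition 7, the first term is $\beta\nabla u(q,y)+O_*(\beta T)$. By parts 1 and 2, the last is $O_*(\beta m^{-1/2})$. The middle term is annihilated by $P_y$.

Apply Itô's formula to $y=\sqrt q\,\bar w/\|\bar w\|$. Its derivative in $\bar w$ is $aP_y$, where $a=\sqrt{q/Q}=1+O_*(\beta)$. Its explicit time derivative is $O_*(1/m)$. The second-order term is also $O_*(1/m)$, since the covariance rate of $\bar w$ has trace at most $2/m$. As $1/m=\beta T$, passing to $s=\beta t$ gives the claimed drift.

In slow time, the covariance rate is $(T/d)\Sigma$ with
$$\Sigma=2a^2P_y\big(I-\operatorname{avg}_jw_jw_j^\top\big)P_y .$$
The bounds on $\Sigma$ follow because $\operatorname{avg}_jw_jw_j^\top\preceq\Pi_w$ and $y$ lies in the range of $\Pi_w$. ∎

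### A.4 Proof of Theorem 2

Write $\nabla u(q,y)=g+\mu y$ with $g\perp y$, so that $|\mu|\le K/\sqrt q$. In slow time, $dq=(T/\delta)\,ds$, and the run lasts at most $\delta/T$.

**(1) Energy balance.** Since $\|y\|^2=q$,
$$2\langle y,dy\rangle+(T/d)\operatorname{Tr}\Sigma\,ds=dq .$$
Together with Itô's formula and (2), this gives
$$du=\tfrac12(\mu-\bar\lambda)\,dq+\Big(\|g\|^2+\langle g,e\rangle+\tfrac T{2d}\operatorname{Tr}\big[(\nabla^2u-\mu I)\Sigma\big]\Big)ds+\langle g,dX\rangle .$$
The martingale term is negligible. The trace term has absolute value at most $3KT/\sqrt\delta$, and $\langle g,e\rangle\ge-\|g\|^2/2-O_*(T^2)$. Therefore, simultaneously for all $q$,
$$u(q,y_q)-u(\delta,y_\delta)\ge\frac12\int_\delta^q(\mu-\bar\lambda)\,dq'+\frac12\int_0^{s(q)}\|g\|^2ds-C\sqrt\delta. \tag{7}$$
We have $|u-f(0)|\le2K$ on the ball and $\int|\mu-\bar\lambda|\,dq\le3K$. Hence (7) implies, over the whole run,
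$$\int\|g\|^2ds\le C. \tag{8}$$

**(2) Most windows are calm.** Divide slow time into windows of length
$$\ell=\delta^{-1}\log(100K/\delta^6)\lesssim1 .$$
Their number does not depend on $d$. Call a complete window *calm* if $\int\|g\|^2ds\le\ell T/\delta^2$ on it. Each window covers a $q$-interval of length $\ell T/\delta$. By (8), the windows that are not calm, together with the last incomplete one, cover $q$-length at most $C\delta$.

**(3) Calm windows are stable.** We claim that $\mu\ge\lambda_\delta-2\delta$ throughout every calm window.

Shift the window to $[0,\ell]$, mark initial values by the subscript $0$, and put $\Delta=y-y_0$. If the window is calm, then Theorem 1, Cauchy–Schwarz and Lemma 5 give $\|\Delta\|\lesssim\sqrt T$. Also $q-q_0\lesssim T$. By regularity, (2) and Weyl's inequality, $\mu$ and $\lambda_\delta$ vary by $O_*(\sqrt T)$. It thus suffices to show that, w.h.p., no calm window starts with
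$$\mu_0<\lambda_\delta(q_0,y_0)-\delta. \tag{9}$$

Suppose (9) holds, and let $M=\nabla^2u(q_0,y_0)-\mu_0I$. By interlacing, $P_{y_0}MP_{y_0}$ has at least $\delta d-1$ eigenvalues that are at least $\delta$. Let $\Pi$ project onto the span of the corresponding eigenvectors, and let $A$ be the restriction of $P_{y_0}MP_{y_0}$ to that span. Then $\Pi y_0=0$ and
$$\delta I\preceq A\preceq(2K/\sqrt\delta)I .$$
Both $\Pi$ and $A$ are determined at the start of the window. Define
$$p(s)=A^{-1}\Pi g_0+\Pi\Delta(s),\qquad Y(s)=p(0)+\int_0^se^{-As'}\Pi\,dX(s').$$
Lemma 5 applies to $Y$ whether or not the window is calm. Since $\operatorname{Tr}(\Pi\Sigma\Pi)\ge\delta d-1-m$, it gives, for all $s\in[1,\ell]$,
$$\|Y(s)\|^2\ge T\delta\int_0^1e^{-4Ks'/\sqrt\delta}ds'-o(1)\ge\frac{T\delta^2}{9K}. \tag{10}$$

Now suppose the window is also calm. Taylor expansion gives
$$g=g_0+M\Delta-(\mu-\mu_0)y_0+O_*(T).$$
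Moreover, $2\langle y_0,\Delta\rangle=q-q_0-\|\Delta\|^2=O_*(T)$, so $\Delta=P_{y_0}\Delta+O_*(T)$. Applying $\Pi$ yields
$$\Pi g=Ap+O_*(T),\qquad dp=\big(Ap+O_*(T)\big)ds+\Pi\,dX .$$
Because $\|e^{-As}\|\le1$, it follows that $e^{-As}p(s)=Y(s)+O_*(T)$. By (10), for $s\in[1,\ell]$,
$$\|g(s)\|\ge\delta e^{\delta s}\big(\|Y(s)\|-O_*(T)\big)-O_*(T)\ge e^{\delta s}\delta^2\sqrt{T/(36K)} .$$
Integrating over $[\ell/2,\ell]$ gives
$$\int\|g\|^2ds\ge\frac\ell2\,e^{\delta\ell}\,\frac{\delta^4T}{36K}>\frac{\ell T}{\delta^2},$$
which contradicts calmness. A union bound over the windows proves the claim.

**(4) Conclusion.** Outside the calm windows, $|\mu-\lambda_\delta|\le2K/\sqrt\delta$. By steps 2 and 3, replacing $\mu$ with $\lambda_\delta$ in (7) costs at most $C\sqrt\delta$. Since $|u(\delta,y_\delta)-u(0,0)|\le2K\sqrt\delta$, the first assertion follows.

At time $t_1$ we have $\|w_j-y\|\le\sqrt{2\delta}$ and $|f(y)-u(1-\delta,y)|\le K\sqrt\delta$. This gives the second assertion. ∎

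### A.5 Proof of Theorem 3

We use two standard facts.

- An order-$k$ tensor with i.i.d. standard Gaussian entries has operator norm at most $C_k\sqrt d$ w.h.p., by a net argument.
- Let $W$ be a GOE matrix of dimension $d-1$ with off-diagonal variance $\sigma^2/d$, where $\sigma$ is bounded, and let $\phi$ be Lipschitz. The mean of $d^{-1}\operatorname{Tr}\phi(W)$ converges to the integral of $\phi$ against the semicircle law of radius $2\sigma$. Deviations of any fixed size have probability at most $2e^{-cd^2}$ (Anderson et al., 2010, Sections 2.1 and 2.3).

**Regularity.** By the first fact, $H$ and its first three derivatives are bounded by $C(1+\|x\|)^{p_{\max}}$. Fix a smooth cutoff $\chi$ equal to $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Then $f(x)=\chi(\|x\|)H(x)$ is w.h.p. $K$-regular with $K=K(\xi)$, and it generates the same dynamics as $H$. We apply Theorem 2 conditionally on $H$.

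**Smoothing leaves $H$ almost unchanged.** Let $\zeta\sim\mathcal N(0,(1-q)I/d)$. By Wick's formula, $\mathbb E_\zeta H(y+\zeta)-H(y)$ is a finite sum of terms in which $i\ge1$ pairs of indices of some $G^{(p)}$ are contracted with $(1-q)I/d$. Apart from the factor $(1-q)^i$, each contracted tensor has i.i.d. centered Gaussian entries of variance $d^{-i}$. By the first fact, these terms and their first two derivatives are $O(d^{-1/2})$ on the unit ball.

The cutoff contributes $o(1)$, since $\|\zeta\|>2$ has exponentially small probability. Hence, uniformly over $q$ and $\|y\|\le1$,
$$u(0,0)=o(1),\qquad \|\nabla^2u(q,y)-\nabla^2H(y)\|=o(1).$$

**Uniform spectrum.** This step follows Subag (2021). For fixed $y\ne0$, the restriction of $\nabla^2H(y)$ to $y^\perp$ is a GOE matrix with $\sigma^2=\xi''(\|y\|^2)$. A net of the ball with any fixed mesh has $e^{O(d)}$ points, so the second fact holds simultaneously on it. The Hessian is bounded and Lipschitz, and the omitted direction is handled by interlacing. The empirical spectral distribution therefore converges to the corresponding semicircle law uniformly over $\delta\le\|y\|^2\le1$.

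The upper $\delta$-quantile of a semicircle law of radius $2\sigma$ is at least $2\sigma(1-C\delta^{2/3})$. Thus, for all $\|y\|^2=q\in[\delta,1-\delta]$,
$$\bar\lambda(q,y)=o(1),\qquad \lambda_\delta(q,y)\ge2\sqrt{\xi''(q)}-C\delta^{2/3}.$$
Insert these bounds into Theorem 2. The two omitted end intervals of the integral cost at most $C\delta$. ∎

### A.6 Proof of Theorem 4

Split $x=(x_+,x_-,x_*)$, where $x_*$ has $\kappa d$ coordinates with $\kappa=1/4000$, and the other two blocks have equal size. Put
$$\alpha(x)=\|x_+\|^2-\|x_-\|^2,\qquad \omega(x)=\|x_*\|^2 .$$
Choose a smooth nonincreasing $\psi$ equal to $1$ on $(-\infty,1/40]$ and $0$ on $[1/20,\infty)$, with $|\psi'|\le50$. With the cutoff $\chi$ above, define
$$f(x)=\chi(\|x\|)\,\big[\alpha+2\omega\,\psi(\alpha)\big].$$
This function is $K$-regular for an absolute $K$. Its maximum on the sphere is $2$, attained where $\omega=1$.

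**One particle.** Let $Z=100\omega-\alpha-1/20$, whose mean on the sphere is $-1/40$. Write $f_\alpha=1+2\omega\psi'(\alpha)$ and $f_\omega=2\psi(\alpha)$. Direct calculation on the sphere gives
$$\tfrac14\langle P_w\nabla Z,P_w\nabla f\rangle=f_\omega\,\omega\,\big(100(1-\omega)+\alpha\big)-f_\alpha\big(100\alpha\omega+1-\omega-\alpha^2\big). \tag{11}$$
On $\{Z\le0\}$ we have $\alpha\ge-1/20$, so there are two cases.

- If $\alpha\ge1/20$, then $f_\omega=0$ and $f_\alpha=1$. Since $\alpha^2\le1-\omega$, (11) is nonpositive.
- If $|\alpha|\le1/20$, then $\omega\le10^{-3}$ and $f_\alpha\ge0.9$. Thus (11) is at most $0.21-0.9\cdot0.99<0$.

In both cases $f\le1$. Until $Z$ reaches $0$, Itô's formula therefore gives, for every schedule,
$$dZ\le-2(Z+1/40)\,dt+dN,\qquad d\langle N\rangle\le(C/d)\,dt .$$
For a small absolute $\theta>0$, the process $\exp(\theta d(Z+1/40))$ has nonpositive drift when $Z\ge-1/80$, and drift at most $Cd\,e^{\theta d/80}$ otherwise. Initially $Z\le-1/80$ w.h.p. On that event, optional stopping bounds the probability of reaching $Z=0$ by time $t$ by $(1+Cd\,t)\,e^{-\theta d/80}$. This proves part 1.

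**Coupled particles.** Let $\Lambda(q)=2\kappa+2(1-\kappa)q$, so that $u(0,0)=\Lambda(0)+o(1)$. For $\|y\|^2=q$, the bounds $\psi\le1$ and $\omega(y)\le q-|\alpha(y)|$ give
$$u(q,y)\le\alpha(y)+2\omega(y)+2\kappa(1-q)+o(1)\le\Lambda(q)-|\alpha(y)|+o(1). \tag{12}$$

If $|\alpha(y)|\le1/80$, then with probability $1-o(1)$ the Gaussian perturbation of $y$ lies in the interior of the region where $\psi=\chi=1$. Hence $\nabla^2u=\nabla^2(\alpha+2\omega)+o(1)$. For $\delta\le\kappa$, this gives $\Gamma=4(1-\kappa)+o(1)$.

Initially $|\alpha(y_\delta)|\le\delta$. Up to the first $q$ with $|\alpha(y_q)|=1/80$, Theorem 2 yields
$$u(q,y_q)\ge\Lambda(q)-C\sqrt\delta .$$
By (12), $|\alpha(y_q)|\le C\sqrt\delta+o(1)<1/80$ for small $\delta$, so no such $q$ exists. The lower bound therefore holds at $q=1-\delta$, and the last assertion of Theorem 2 proves part 2. ∎
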